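# Online Oblivious Routing by Maximum Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bansal, Blum, Chawla and Meyerson showed that a network which must fix each day's routing before seeing that day's demands can come within a factor $1+4\epsilon$ of the best static routing after $n^6/\epsilon^2$ days. Their proof uses gradient descent with projections onto the set of routings. We give a simpler proof of this guarantee, with the same constants, that needs neither those projections nor a learning rate. Each commodity keeps its own edge capacities, routes along a maximum flow, and then shifts capacity from the most congested edge to a minimum cut. The analysis consists of two short inequalities and Cauchy–Schwarz. We also give a short, separate proof for the original gradient descent algorithm.

**Keywords:** Online Algorithms, Oblivious Routing, Congestion, Maximum Flow, Regret Matching

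## 1. INTRODUCTION

An oblivious routing prescribes a unit flow between every two vertices of a network before the traffic is known. Its cost on a set of demands is the congestion it causes, divided by the least congestion possible for those demands. In the online problem, introduced by Bansal, Blum, Chawla and Meyerson [3], a new routing may be chosen every morning. The total cost is compared with that of the best single routing in hindsight.

The main theorem of [3] is that a polynomial time algorithm can bring the ratio of these totals down to $1+4\epsilon$ within $n^6/\epsilon^2$ days, on any network with $n$ vertices. The simplest earlier proof we know combines the reduction in [3] with the textbook analysis of online gradient descent [19, 11, 15]. It has four ingredients:

- a method for convex quadratic programming, to project onto the set of routings;
- a geometric lemma about the projection, with an error analysis if the projection is approximate;
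- a schedule of learning rates, handled by summation by parts;
- a bound on the diameter of the set of routings.

Our proof needs none of them. We learn *capacities* rather than flows. Any positive capacities yield a route, namely a maximum flow scaled to value one, so an update has no conservation constraints to restore. The update is chosen so that the capacity vector grows like $\sqrt T$, while its inner product with any fixed routing is at least our regret against that routing. The analysis imports only the max-flow min-cut theorem and the decomposition of flows into paths and cycles.

Bansal et al. word their theorem in terms of their own algorithm, Greedy Projection. Our main argument attains the guarantee with a different algorithm. To cover their wording too, Section 5 proves the same bound for Greedy Projection.

### 1.1 Related Work

Räcke [16] proved that every undirected graph has an oblivious routing of polylogarithmic cost, and Azar et al. [2] showed how to compute the best worst-case routing. Bansal et al. [3] treated the online problem with Zinkevich's algorithm [19]. We keep their opening steps, which scale the demands and restrict attention to the most congested edge, as well as their elementary bounds on the sizes of demands and routes. After these steps each commodity faces an online shortest path problem. That problem can also be solved by random perturbations [12] or by exponential weights on paths [17]. Both methods require a tuned parameter.

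Our update descends from Blackwell's approachability theorem [4], through the regret matching rule of Hart and Mas-Colell [10] and its truncated form, regret matching$^+$, due to Tammelin [18]. On a network of parallel links, and without the offset $n/2$ that appears below, our rule is exactly regret matching$^+$. Bounding a norm from above and an inner product from below is the pattern of Novikoff's perceptron proof [14].

Regret matching has been extended to general convex sets [8, 1, 9], but these extensions project onto a cone over the feasible set. Closer to our approach, Mhammedi [13], building on Cutkosky and Orabona [5], replaces projection by rescaling and corrects the loss with a separating hyperplane. His reduction assumes a ball inside the feasible set and runs a second online algorithm as a subroutine. What we add is the observation that a maximum flow and a minimum cut satisfy Blackwell's condition directly, together with an offset that makes the size of the cut irrelevant. We have not seen either in earlier work.

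Section 2 states the theorem, Section 3 recalls some facts about flows, and Section 4 contains the proof. Section 5 treats Greedy Projection.

## 2. FRAMEWORK AND NOTATION

The model is that of [3]. Let $G=(V,E)$ be a simple directed graph on $n$ vertices. A **commodity** is an ordered pair $k=(i,j)$ of distinct vertices, and a **route** for $k$ is a flow $E\to[0,1]$ of value one from $i$ to $j$. A **routing** $r=(r_k)$ has one route for each commodity. We assume that a routing exists. Flows and routings are treated as vectors, with the usual inner product and Euclidean norm.

A **demand vector** $d=(d_k)$ is nonnegative and nonzero. The **congestion** and the **cost** of $r$ on $d$ are
$$
\mathcal C_d(r)=\max_{e\in E}\sum_k d_k\,r_k(e),\qquad \mathrm{cost}_d(r)=\frac{\mathcal C_d(r)}{\kappa(d)},
$$
where $\kappa(d)=\min_{r'}\mathcal C_d(r')$. Every cost is at least 1.

On day $t=1,2,\dots$ the algorithm chooses a routing $r^t$ and then learns a demand vector $d^t$. The **static optimal routing** for the first $T$ days is a routing $r^*$ minimizing $\sum_{t\le T}\mathrm{cost}_{d^t}(r^*)$. The **regret** is
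$$
R_T=\sum_{t\le T}\bigl(\mathrm{cost}_{d^t}(r^t)-\mathrm{cost}_{d^t}(r^*)\bigr).
$$

**THEOREM 1.** *There is a deterministic polynomial time online algorithm with $R_T\le 4n^3\sqrt T$ for every demand sequence and every $T$. Consequently, for every $\epsilon>0$ and every $T\ge n^6/\epsilon^2$,*
$$
\sum_{t\le T}\mathrm{cost}_{d^t}(r^t)\le(1+4\epsilon)\sum_{t\le T}\mathrm{cost}_{d^t}(r^*).
$$

The algorithm is told neither $T$ nor $\epsilon$, and the demands may depend on its choices.

## 3. FLOWS AND CUTS

Any flow can be made acyclic by repeatedly subtracting as much as possible around a directed cycle in its support. This takes at most $|E|$ steps, preserves the value, and increases the flow on no edge. We therefore take the routes of $r^*$ to be acyclic. An acyclic flow $q$ of value one is a convex combination of simple paths. Its entries thus lie in $[0,1]$, and
$$
\|q\|^2\le\sum_e q(e)\le n. \tag{1}
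$$

A **cut** for $(i,j)$ is the set of edges leaving a set of vertices that contains $i$ but not $j$. Write $\mathbf 1_S$ for the indicator vector of a set $S$ of edges. A route $q$ sends at least one unit across every cut $S$ for its commodity, that is, $q\cdot\mathbf 1_S\ge1$.

**THEOREM 2 (MAX-FLOW MIN-CUT [7, 6]).** *For any nonnegative edge capacities, the maximum value of a flow from $i$ to $j$ equals the minimum capacity of a cut for $(i,j)$. For rational capacities, such a flow and such a cut can be found in polynomial time.*

## 4. ONLINE OBLIVIOUS ROUTING

Scaling a demand vector does not change any cost, so we scale each $d^t$ on arrival to have $\kappa(d^t)=1$. Cost now equals congestion. Fewer than $n$ edges leave a vertex, and an optimal routing for $d^t$ puts at most one unit on each. The total demand originating at a vertex is therefore at most $n$, which gives
$$
d^t_k\le n,\qquad \sum_k d^t_k\le n^2. \tag{2}
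$$
Let $e^t$ be a most congested edge under $r^t$ on day $t$. The cost of $r^t$ equals its load on $e^t$, while the cost of $r^*$ is at least its own load on $e^t$. Hence
$$
R_T\le\sum_{t\le T}\sum_k d^t_k\bigl(r^t_k(e^t)-r^*_k(e^t)\bigr). \tag{3}
$$

**The algorithm.** Each commodity $k$ keeps a nonnegative vector $x^t_k\in\mathbb R^E$, starting from $x^1_k=0$. On day $t$ it does the following.

1. Give each edge $e$ the capacity $x^t_k(e)+n/2$. Find an acyclic maximum flow for $k$ and a minimum cut $S$. The route $r^t_k$ is this flow divided by its value.
2. Once $d^t$ and $e^t$ are known, set
$$
g^t_k=d^t_k\bigl(r^t_k(e^t)\,\mathbf 1_S-\mathbf 1_{\{e^t\}}\bigr),\qquad x^{t+1}_k=\max(0,\;x^t_k+g^t_k),
$$
with the maximum taken in each coordinate.

All capacities are positive, so the flow in step 1 has positive value. We first show that $x_k^t$ grows slowly.

**LEMMA 3.** $\|x^{t+1}_k\|^2\le\|x^t_k\|^2+2n\,d^t_k$.

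**Proof:** Write $x,g,d,r$ for $x^t_k,g^t_k,d^t_k,r^t_k$. Let $u=x+\frac n2\mathbf 1_E$ be the capacities and $\lambda$ the value of the maximum flow. The cut has capacity $u\cdot\mathbf 1_S=\lambda$, and the flow $\lambda r$ respects the capacities, so
$$
u\cdot g=d\,\bigl(\lambda r(e^t)-u(e^t)\bigr)\le0 .
$$
In other words, $2x\cdot g\le-n\sum_e g(e)$. Replacing negative entries by zero cannot increase a norm, so
$$
\|x^{t+1}_k\|^2-\|x\|^2\le 2x\cdot g+\|g\|^2\le\sum_e g(e)\bigl(g(e)-n\bigr).
$$
Every entry of $g$ has absolute value at most $d\le n$, and only $g(e^t)$ can be negative. Thus the term for $e^t$ is at most $2nd$, and no other term is positive. ∎

Next, $x_k^t$ records the regret against every fixed route.

**LEMMA 4.** *For every route $q$ of commodity $k$,*
$$
q\cdot x^{t+1}_k\ge q\cdot x^t_k+d^t_k\bigl(r^t_k(e^t)-q(e^t)\bigr).
$$

**Proof:** We have $x^{t+1}_k\ge x^t_k+g^t_k$ in each coordinate. Take the inner product with $q\ge 0$ and use $q\cdot\mathbf 1_S\ge1$. ∎

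**Proof of Theorem 1:** Let $x=(x^{T+1}_k)_k$, and sum both lemmas over all days and commodities. Lemma 3 and (2) give $\|x\|^2\le2n^3T$. Lemma 4, with $q=r^*_k$, and (3) give $R_T\le r^*\cdot x$. By (1), $\|r^*\|^2\le n^3$. Therefore
$$
R_T\le r^*\cdot x\le\|r^*\|\,\|x\|\le\sqrt2\,n^3\sqrt T .
$$

To keep the stored numbers short, round each entry of $x^{t+1}_k$ down to a multiple of $1/t$ at the end of step 2. Lemma 3 still holds. By (1), Lemma 4 with $q=r_k^*$ loses at most $n/t$. The regret bound therefore increases by at most $n^3\sum_{t\le T}1/t\le2n^3\sqrt T$, and remains below $4n^3\sqrt T$.

By Lemma 3 the stored numbers now have $O(\log(nt))$ bits. A day's work is one maximum flow per commodity, plus the linear program defining $\kappa(d^t)$, which [3] also needs in order to scale the demands. This takes time polynomial in $n$, $\log t$ and the encoding length of $d^t$.

Finally, if $T\ge n^6/\epsilon^2$ then $4n^3\sqrt T\le4\epsilon T$, and the total cost of $r^*$ is at least $T$. ∎

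## 5. GREEDY PROJECTION

We now prove the same bound for the algorithm of [3]. Theorem 1 does not depend on this section. The argument is Zinkevich's [19], with a single comparison point replacing the geometric lemma on approximate projections in [3].

Let $\mathcal F$ be the convex set of routings with $\sum_e r_k(e)\le n$ for all $k$. The diameter bound in [3] assumes this inequality for every feasible routing (see footnote 4 there). We make it explicit because flow conservation alone permits circulations that violate it. By (1), $r^*\in\mathcal F$.

Let $c^t_k=d^t_k\mathbf 1_{\{e^t\}}$, with $d^t$ scaled and $e^t$ defined as in Section 4. Greedy Projection starts at any $r^1\in\mathcal F$. After day $t$ it sets $y^t=r^t-\frac2{\sqrt t}c^t$ and chooses any $r^{t+1}\in\mathcal F$ satisfying
$$
\|r^{t+1}-y^t\|^2\le\Bigl(1+\frac1t\Bigr)\|z-y^t\|^2\quad\text{for all }z\in\mathcal F. \tag{4}
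$$

**THEOREM 5.** *Greedy Projection has $R_T\le\frac72n^3\sqrt T$. Hence it is $(1+4\epsilon)$-competitive with the static optimal routing for every $T\ge n^6/\epsilon^2$.*

**Proof:** Let $a_t=\|r^t-r^*\|^2$. Points of $\mathcal F$ are nonnegative and have squared norm at most $n^3$, so $a_t\le2n^3$. By (2), $\|c^t\|^2\le n^3$.

Put $\theta=t/(t+1)$ and apply (4) to $z=\theta r^{t+1}+(1-\theta)r^*$. Expanding the square gives
$$
\theta\|r^{t+1}-y^t\|^2\le\|z-y^t\|^2=\theta\|r^{t+1}-y^t\|^2+(1-\theta)\bigl(\|r^*-y^t\|^2-\theta a_{t+1}\bigr).
$$
The last bracket is therefore nonnegative, and so
$$
a_{t+1}-\frac{2n^3}t\le\theta a_{t+1}\le\|y^t-r^*\|^2\le a_t-\frac4{\sqrt t}\,c^t\cdot(r^t-r^*)+\frac{4n^3}t .
$$
Inequality (3) says that $R_T\le\sum_{t\le T} c^t\cdot(r^t-r^*)$. Hence
$$
R_T\le\frac14\sum_{t\le T}\sqrt t\,(a_t-a_{t+1})+\frac{3n^3}2\sum_{t\le T}\frac1{\sqrt t}.
$$
The first sum is at most $\sum_{t\le T}(\sqrt t-\sqrt{t-1})\,a_t\le2n^3\sqrt T$, and the second is at most $2\sqrt T$. This proves the regret bound. The competitive ratio follows as in Theorem 1. ∎

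## 6. CONCLUSIONS

One maximum flow per commodity per day suffices to compete with the best static routing, and the proof is a perceptron argument. Each commodity needs to learn only its own scaled demand and the name of the most congested edge. Bansal et al. also study a variant in which no single day may cost more than twice the best worst-case ratio. That constraint couples the commodities, and we do not know whether an equally simple rule can meet it.

## 7. REFERENCES

[1] J. Abernethy, P. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

[2] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke. Optimal oblivious routing in polynomial time. In *STOC*, 2003.

[3] N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Online oblivious routing. In *SPAA*, 2003.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

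[5] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *COLT*, 2018.

[6] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[7] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[8] G. J. Gordon. No-regret algorithms for online convex programs. In *NIPS*, 2006.

[9] J. Grand-Clément and C. Kroer. Conic Blackwell algorithm: Parameter-free convex-concave saddle-point solving. arXiv:2105.13203, 2021.

[10] S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

[11] E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

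[13] Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. arXiv:2111.05818, 2021.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[15] F. Orabona. *Online Learning: A Modern Introduction Using Convex Optimization*. arXiv:1912.13213.

[16] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[17] E. Takimoto and M. K. Warmuth. Path kernels and multiplicative updates. *Journal of Machine Learning Research*, 4:773–818, 2003.

[18] O. Tammelin. Solving large imperfect information games using CFR+. arXiv:1407.5042, 2014.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
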